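# Optimal Regret and Update Complexity for Linear Contextual Bandits Beyond I.I.D. Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Oh (2026) obtain nearly minimax regret for linear contextual bandits with $O(\log\log T)$ parameter updates, provided that the contexts are i.i.d. We remove this assumption. In our model each context comes from one of $S$ unknown distributions, interleaved in an arbitrary hidden order. The case $S=1$ is the i.i.d. model, and $S=T$ covers every context sequence fixed in advance.

With $K$ arms in dimension $d$, our algorithm `LEFS` has regret
$$O\Big(\sqrt{dT\,\min\{d,\log K\}\,\min\{S,\log T\}}\Big)$$
without knowing $S$. It makes $O(S\log\log T)$ parameter updates in expectation and never more than $O(d\log T)$. For long horizons we show that the regret is optimal up to a universal constant for every $S$. The number of updates is also of optimal order, for every $S$ when $K$ is bounded and for every $K$ when $S\le d/\min\{d,\log_2K\}$. The algorithm computes no G-optimal design, and on i.i.d. contexts it has the same order of running time as the faster method of Yu and Oh.

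## 1. Introduction

In a *linear contextual bandit*, a learner is shown $K$ feature vectors in $\mathbb R^d$, picks one, and receives a noisy linear reward (Abe and Long, 1999; Auer, 2002; Chu et al., 2011). Refitting the reward model can be far more expensive than choosing an action, so it is natural to ask how seldom the model can be refitted.

For i.i.d. contexts, $O(\log\log T)$ refits suffice (Ruan et al., 2021; Hanna et al., 2023; Zhang et al., 2025). Yu and Oh (2026) sharpened the regret bound and lowered the running time by letting the learner process contexts, but not rewards, between updates. All of these algorithms commit to their update times in advance, and one change in the context distribution can make their regret almost linear. Algorithms built for arbitrary contexts avoid this failure, but their guarantees involve $d\log T$ updates or more (Abbasi-Yadkori et al., 2011; Ruan et al., 2021).

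This leaves two questions.

- Can one algorithm have optimal regret on every context sequence fixed in advance, while making only $O(\log\log T)$ updates when the contexts happen to be i.i.d.?
- How do the optimal regret and the optimal number of updates grow as the contexts depart from the i.i.d. model?

Write $L=\min\{d,\lfloor\log_2K\rfloor\}$. Our contributions are the following.

- **Rare updates without the i.i.d. assumption.** For $S$ hidden context distributions, `LEFS` has regret $O(\sqrt{dLT\min\{S,\log T\}})$ and makes $O(S\log\log T)$ updates in expectation (Theorem 1). It is told neither $S$ nor when the distribution changes.
- **A smaller regret bound.** Even on arbitrary fixed sequences, this bound is below the one that the algorithm `BLCE` of Yu and Oh guarantees for i.i.d. contexts. For i.i.d. contexts it is $O(\sqrt{dLT})$, which also improves on their `BLCE-G`. In that case a static schedule is enough (Corollary 1).
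- **Lower bounds.** We prove a matching regret lower bound for every $S$ (Theorem 2). We also prove that $\Omega(S\log\log T)$ updates are necessary for $S\le d/L$, and we give a bound for larger $S$ (Theorem 3).

**Table 1.** Regret and parameter updates, up to constant factors.

| Algorithm | Contexts | Regret | Updates |
|---|---|---|---|
| Abbasi-Yadkori et al. (2011) | adaptive | $d\sqrt T\log T$ | $d\log T$ |
| Li et al. (2019) | any fixed sequence | $\sqrt{dT\log K\log T}$ times iterated logarithms | $T$ |
| Ruan et al. (2021) | any fixed sequence | $\widetilde O(\sqrt{dT\log K})$ | $d\log d\log T$ |
| `BLCE-G` (Yu and Oh, 2026) | i.i.d. | $\sqrt{dT(L+\log T)\log d\log\log T}$ | $\log\log T$ |
| `BLCE` (Yu and Oh, 2026) | i.i.d. | $\sqrt{dT(L+\log T)\log T\log\log T}$ | $\log\log T$ |
| `LEFS` | i.i.d. | $\sqrt{dLT}$ | $\log\log T$ (expected) |
| `LEFS` | $S$ hidden sources | $\sqrt{dLT\min\{S,\log T\}}$ | $S\log\log T$ (expected) |
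| `LEFS` | any fixed sequence | $\sqrt{dLT\log T}$ | $d\log T$ |

## 2. I.I.D. Contexts, Hidden Sources, and Arbitrary Sequences

We say that the contexts have *$S$ sources* if there are distributions $\mathcal D_1,\dots,\mathcal D_S$ and a fixed label sequence $s_1,\dots,s_T$ such that the context of round $t$ is drawn independently from $\mathcal D_{s_t}$. The labels are never revealed and may change in every round.

This covers $S-1$ change points and periodic traffic with period $S$. By conditioning on the labels, it also covers mixtures of $S$ populations with arbitrarily drifting weights, and hidden Markov models with $S$ states and no mixing assumption. Taking $S=T$ and point masses gives every fixed sequence.

The model excludes contexts chosen in reaction to the observed history. Some restriction of this kind is needed, because the rate $\widetilde O(\sqrt{dT\log K})$ is unattainable for such contexts (Jin, 2026).

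## 3. Bottleneck of Existing Rare-Update Algorithms

A schedule fixed in advance fails with two sources. If it has $B$ updates, then some stretch of at least $T/(B+1)$ rounds is played without new rewards. Offer only the zero vector before this stretch, offer $\{e_1,-e_1\}$ from then on, and let $\theta^*=\pm e_1$ with a random sign. The expected regret is at least $T/(B+1)$. In particular, `BLCE` and `BLCE-G` can incur regret $\Omega(T/\log\log T)$.

The usual adaptive rule updates whenever the determinant of the Gram matrix doubles. It tolerates changes, but it does not benefit from stationarity. On i.i.d. contexts $\{e_i,-e_i\}$ with $i$ uniform, it makes order $d\log(T/d)$ updates.

Running a separate i.i.d. algorithm for each source requires the labels, and it multiplies the regret bound by $\sqrt S$. We therefore need to pool data across sources, and to decide when to update without identifying them.

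## 4. Related Work

Doubly logarithmic batch counts originate in multi-armed bandits (Perchet et al., 2016; Gao et al., 2019). Han et al. (2020) extended them to Gaussian-type contexts and showed that static schedules are costly for adversarial ones. General i.i.d. contexts were treated by Ruan et al. (2021), Hanna et al. (2023) and Zhang et al. (2025).

The closest work is Yu and Oh (2026), whose notion of a parameter update we use. Their Remark 1 replaces the i.i.d. assumption by interval-wise conditions. The first two of these force the conditional context laws of consecutive intervals to agree, so they do not permit a change of distribution.

For arbitrary fixed sequences, Li et al. (2019) proved the lower bound $\Omega(\sqrt{dT\log K\log T})$ and matched it up to iterated logarithms. Theorem 1 removes those factors. Ruan et al. (2021) determined the number of policy switches for such sequences up to factors polynomial in $\log d$ and $\log\log T$. For a single fixed action set, Gopalan (2026) attains $O(d\sqrt T)$ regret, also by avoiding the logarithm in the elliptical potential bound.

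Several of our ingredients are borrowed.

- Separate data sets for separate accuracy levels come from Auer (2002) and Chu et al. (2011).
- Confidence levels that loosen with the sample count follow Audibert and Bubeck (2009) and Li et al. (2019).
- Exploring with a Gram matrix whose rewards are still pending appears in Desautels et al. (2014) and in Yu and Oh (2026). The latter also control determinant growth through a warm start, an idea that our Lemma 5 iterates.
- Our hard instances combine the multiscale construction of Li et al. (2019) with the time windows used in batched lower bounds.

The main new elements are the update rule, the freezing of elimination decisions, and the analysis for hidden sources.

## 5. Preliminaries

### 5.1 Notations

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\|x\|_W^2=x^\top Wx$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive universal constants that may change between lines. Throughout, $K\ge2$, $T\ge3$ and $L=\min\{d,\lfloor\log_2K\rfloor\}$. Define
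$$\mathsf U(S,d)=\min\{S,\,d\log T\}\cdot\log\Big(2+\frac{d\log T}{\max\{d,S\}}\Big).$$
This is of order $S\log\log T$ for $S\le d$, and of order $d\log T$ for $S\ge d\log T$.

### 5.2 Problem Setting: Linear Contextual Bandits with Hidden Sources

In round $t\in[T]$ the learner sees a set $\mathcal A_t\subset\mathbb R^d$ of at most $K$ arms and pulls some $x_t\in\mathcal A_t$. The reward is $r_t=\langle x_t,\theta^*\rangle+\eta_{t,x_t}$, and the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle x-x_t,\theta^*\rangle.$$

**Assumption 1.** All arms and $\theta^*$ have Euclidean norm at most $1$.

**Assumption 2.** The pairs $(\mathcal A_t,(\eta_{t,x})_{x\in\mathcal A_t})$ are independent across rounds. Given $\mathcal A_t$, each $\eta_{t,x}$ is centered and $1$-subgaussian.

**Assumption 3.** The contexts have $S$ sources.

Rewards stay hidden until the learner makes a *parameter update*, which reveals all rewards generated so far. Both the actions and the decision to update may depend on the observed contexts and the revealed rewards only. We write $B$ for the number of updates.

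## 6. Algorithm & Regret Analysis

### 6.1 Note on the Update Schedule

By Section 3, the update times must depend on the data. Our rule compares two counts: the rounds that the current estimates cannot handle, and the rounds in which a new sample is still needed. When the first count is much larger than the second, the pending rewards would resolve most of the difficulty, so the algorithm reads them.

### 6.2 Proposed Algorithm: `LEFS`

The name stands for *Layered Elimination with Frozen Snapshots*. If $T\le dL$, any policy has regret at most $2T\le2\sqrt{dLT}$, and we make no updates. Assume from now on that $T>dL$.

**Levels.** Put $\bar\varepsilon=\sqrt{dL\log T/T}$. Define accuracies $\varepsilon_0>\dots>\varepsilon_M$ backwards by
$$\varepsilon_M=\sqrt{dL/T},\qquad \varepsilon_{k-1}=\kappa_k\varepsilon_k,\qquad \kappa_k=2\max\{1,(\varepsilon_k/\bar\varepsilon)^{1/10}\},$$
where $M$ is the least number of steps giving $\varepsilon_0\ge1$.

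Level $k\in[M]$ owns a set $\Psi_k$ of rounds. These sets determine
$$V_k=I+\sum_{u\in\Psi_k}x_ux_u^\top,\qquad N_k=1+\sum_{j\le k}|\Psi_j|,$$
$$\tau_k=\frac{\varepsilon_k^2}{36\kappa_k\,(L+\log(T/N_k))},\qquad \rho_k=(T/N_k)^{1/4}.$$
All four quantities are maintained without reading new rewards.

**Snapshots.** Each level keeps a list of *snapshots* $(\bar V,\bar\tau,\bar\theta)$. A snapshot of level $k$ *covers* a set $X$ if $\max_{x\in X}\|x\|_{\bar V^{-1}}^2\le\kappa_k\bar\tau$.

> **Algorithm 1 (`LEFS`).** Input: $d,K,T$.
>
> For each $k\in[M]$, set $\Psi_k=\emptyset$ and $Z_k=0$, and store the snapshot $(I,\tau_k,0)$. In round $t$:
>
> 1. **Filter.** Set $X_1=\mathcal A_t$. For $k=1,\dots,M$:
>    - If some snapshot of level $k$ covers $X_k$, the round *passes* level $k$. Take the **oldest** such snapshot and set $X_{k+1}=\{x\in X_k:\max_{y\in X_k}\langle y-x,\bar\theta\rangle\le2\varepsilon_k\}$.
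>    - Otherwise the round is *blocked at $k$*. Set $X_j=X_k$ for all $j>k$ and leave the loop.
> 2. **Pull.** Level $k$ *requests* the round if $v_k:=\max_{x\in X_k}\|x\|^2_{V_k^{-1}}>\tau_k$. If some level does, *assign* the round to the smallest such $k$ and pull an arm attaining $v_k$. Otherwise pull any arm of $X_{M+1}$.
> 3. **Charge.** For each $k$, add to $Z_k$ the amount
> $$\mathbb 1\{\text{blocked at }k\}-8\rho_k\,\mathbb 1\{\text{assigned to a level}\le k\}-2\rho_k^{-3}.$$
> 4. **Record.** If the round was assigned to level $k$, add $t$ to $\Psi_k$. Refresh $V,N,\tau,\rho$ at all levels.
> 5. **Update.** If $t<T$, then for each $k$ with $Z_k\ge L/\varepsilon_k^2$, append the snapshot $\big(V_k,\tau_k,V_k^{-1}\sum_{u\in\Psi_k}r_ux_u\big)$ and reset $Z_k$ to $0$.

Ties are broken by a fixed rule. Only Step 5 reads rewards.

Using the oldest covering snapshot freezes each elimination decision once it can be made. Without this, an update at a coarse level could send new arms to every finer level and force those levels to update again.

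### 6.3 Regret Analysis

**Theorem 1 (Regret and updates of `LEFS`).** *Under Assumptions 1–3, for every $S\ge1$,*
$$\mathcal R(T)\le C\sqrt{dLT\min\{S,\log T\}}\qquad\text{and}\qquad \mathbb E[B]\le C\,\mathsf U(S,d).$$
*Moreover, $B\le Cd\log T$ on every run.*

**Discussion of Theorem 1.** For any bounded number of sources, the regret is $O(\sqrt{dLT})$ with $O(\log\log T)$ updates. Compared with Theorem 1 of Yu and Oh (2026), the hypothesis is weaker and the regret bound is smaller by a factor of order $\sqrt{(1+\log T/L)\log d\log\log T}$. As $S$ grows, the regret bound increases by at most $\sqrt{\log T}$, so non-stationarity is paid for mainly in updates.

Yu and Oh use a static schedule. In their setting, ours can be made static too.

**Corollary 1 (Static schedule).** *If $S=1$, the test in Step 5 can be replaced by $O(\log\log T)$ update times depending only on $(d,K,T)$, and the regret is still $O(\sqrt{dLT})$.*

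### 6.4 Time-Complexity of the Algorithm

We store inverse matrices and maintain them by the Sherman–Morrison formula. Both $\bar V$ and $\bar\tau$ are nondecreasing along a snapshot list, so binary search finds the oldest covering snapshot. A level that makes $B_k$ updates therefore costs $O(Kd^2\log(2+B_k))$ per round. An update costs $O(d^2)$, plus $O(d)$ for each new reward.

Appendix A shows that $M=O(\log\log T)$ and $\mathbb E B_k=O(\min\{S,d\log T\})$. The expected total time is thus
$$O\big(Kd^2T\log\log T\cdot\log(2+\min\{S,d\log T\})\big).$$
For bounded $S$ this is the complexity of `BLCE`.

## 7. Lower Bounds

Both bounds use standard Gaussian noise and allow the learner to know $S$ and the labels.

**Theorem 2 (Regret).** *Let $d\ge2$ and $T\ge\max\{d^3,e^{13}\}$. For every $S$ and every learner, even one that updates in each round, some instance satisfying Assumptions 1–3 has*
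$$\mathcal R(T)\ge c\sqrt{dLT\min\{S,\log T\}}.$$

**Theorem 3 (Updates).** *For each $\Lambda\ge1$ there are $c_\Lambda>0$ and $T_\Lambda$ such that the following holds for all $S$, all $d\ge2$ and all $T\ge\max\{d^3,T_\Lambda\}$. If a learner has regret at most $\Lambda\sqrt{dLT\log T}$ on all instances satisfying Assumptions 1–3, then on one of them*
$$\mathbb E[B]\ge c_\Lambda\,\mathsf U(S,d/L).$$

**Discussion of Theorems 2 and 3.** In the stated range of $T$, the minimax regret with $S$ sources is $\Theta(\sqrt{dLT\min\{S,\log T\}})$. For $S\le d/L$, attaining it takes $\Theta(S\log\log T)$ updates. For bounded $K$, it takes $\Theta(\mathsf U(S,d))$ updates for every $S$, which describes the whole transition from $\log\log T$ to $d\log T$.

## 8. Conclusion

Optimal regret with rare parameter updates does not require i.i.d. contexts. One algorithm attains the minimax regret for every number of hidden sources and adjusts its number of updates accordingly. One gap remains: when $K$ is unbounded and $S>d/L$, our upper and lower bounds on the number of updates can differ by a factor $O(L)$. We have not optimized constants or evaluated the algorithm empirically.

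# Appendix

## A. Proof of Theorem 1

A subscript $t$ denotes a value at the start of round $t$. For any arm set $\mathcal A$, let $X_{k,t}(\mathcal A)$ and $v_{k,t}(\mathcal A)$ be the values that Steps 1 and 2 would compute if $\mathcal A$ arrived in round $t$. Define
$$\mathcal Q_{k,t}=\{\mathcal A:\ v_{j,t}(\mathcal A)>\tau_{j,t}\text{ for some }j\le k\},\qquad \mathcal Q_{0,t}=\emptyset.$$
These objects are determined by the rounds before $t$, so they are independent of $\mathcal A_t,\mathcal A_{t+1},\dots$.

Call a round *$k$-assigned* if it is assigned to a level at most $k$. This happens exactly when $\mathcal A_t\in\mathcal Q_{k,t}$. Over the whole run, let

- $F_k$ be the number of $k$-assigned rounds,
- $Y_k$ be the number of rounds blocked at $k$,
- $B_k$ be the number of updates of level $k$.

The updates of level $k$ split $[T]$ into $B_k+1$ *epochs*.

**Lemma 1** (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12).

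*(a) Let $W\succeq I$, $\|z_i\|_2\le1$ and $W_i=W+\sum_{j<i}z_jz_j^\top$. Then*
$$\sum_{i=1}^n\|z_i\|^2_{W_i^{-1}}\le2\log\frac{\det W_{n+1}}{\det W}\le2d\log\Big(1+\frac1d\sum_{i=1}^n\|z_i\|^2_{W^{-1}}\Big).$$

*(b) If $0\prec W\preceq W'$, then $\|x\|^2_{W^{-1}}\le\|x\|^2_{W'^{-1}}\det W'/\det W$.*

The second inequality in (a) is AM–GM for the eigenvalues of $W^{-1/2}W_{n+1}W^{-1/2}$.

**Lemma 2 (Monotonicity).**

*(a) As $t$ increases, $X_{k,t}(\mathcal A)$, $v_{k,t}(\mathcal A)$, $\mathcal Q_{k,t}$ and $\rho_{k,t}$ are nonincreasing, and $\tau_{k,t}$ is nondecreasing. Also $\rho_{k,t}\ge1$.*

*(b) If round $t$ is blocked at $k$ and its level-$k$ epoch starts in round $t_0$, then $\mathcal A_t\in\mathcal Q_{k,t_0}$.*

*Proof.* (a) Suppose $\mathcal A$ would pass exactly the levels $1,\dots,j-1$ in round $t$. Snapshots are only appended and the oldest covering one is used. Hence these levels act identically on $\mathcal A$ in every later round. So $X_1,\dots,X_j$ are unchanged, while the sets $X_k$ with $k>j$, which equalled $X_j$, become subsets of $X_j$. The other claims follow because $V_k$ and $N_k$ are nondecreasing and $N_{k,t}\le t$.

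(b) The newest snapshot has $(\bar V,\bar\tau)=(V_{k,t_0},\tau_{k,t_0})$, and it does not cover $X_{k,t}(\mathcal A_t)\subseteq X_{k,t_0}(\mathcal A_t)$. Thus $v_{k,t_0}(\mathcal A_t)>\kappa_k\tau_{k,t_0}>\tau_{k,t_0}$. ∎

**Lemma 3 (Updates per source).** *For every level, $\mathbb E B_k\le6S$.*

*Proof.* Drop the subscript $k$. Let $b_t$ and $f_t$ indicate that round $t$ is blocked at $k$ and $k$-assigned, respectively. Put $q_s(t)=\mathcal D_s(\mathcal Q_t)$, which is nonincreasing in $t$. Call a round $t$, in an epoch starting at $t_0$, a *drop* if
$$q_{s_t}(t_0)>\rho_t\,q_{s_t}(t)+\rho_t^{-3}.\tag{1}$$
Whether $t$ is a drop is determined before $\mathcal A_t$ is drawn.

*At most $3S$ epochs contain a drop.* Suppose one source $s$ has drops $t_1<t_2<t_3<t_4$ in four distinct epochs, which start at $u_1<\dots<u_4$. For $i\le3$,
$$q_s(u_{i+1})\le q_s(t_i)<q_s(u_i)/\rho_{t_i}\le q_s(u_i)/\rho_{t_4}.$$
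So $q_s(u_4)<\rho_{t_4}^{-3}$, contradicting (1) at $t_4$.

*An epoch is unlikely to end without a drop.* Call an epoch a *false alarm* if it ends in an update and contains no drop. Condition on the history at the start $t_0$ of an epoch, and put $\lambda=1/(4\rho_{t_0})$. If $t$ is not a drop, Lemma 2(b) gives
$$\mathbb E_t b_t\le q_{s_t}(t_0)\le\rho_t\,\mathbb E_tf_t+\rho_t^{-3},$$
where $\mathbb E_t$ conditions on the rounds before $t$. For $b,f\in\{0,1\}$, since $\lambda\le1$ and $4\lambda\rho_t\le1$,
$$e^{\lambda b-4\lambda\rho_tf}\le1+(e^\lambda-1)b-(1-e^{-4\lambda\rho_t})f\le1+2\lambda(b-\rho_tf).$$
Let $Z'_t=\sum_{u=t_0}^t(b_u-4\rho_uf_u-2\rho_u^{-3})$. The last two displays show that $e^{\lambda Z_t'}$, stopped just before the first drop or at the end of the epoch, is a nonnegative supermartingale started at $1$.

An epoch that ends in an update contains a blocked round. It also contains a $k$-assigned round. Indeed, if none precedes the first blocked round, then $(V_k,\tau_k)$ still agrees with the newest snapshot, so level $k$ requests that round.

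The first $k$-assigned round of the epoch has $\rho_t=\rho_{t_0}$. Comparing with Step 3, we get $Z'\ge Z+4\rho_{t_0}\ge1/\lambda$ at the update. By Ville's maximal inequality, the epoch is a false alarm with conditional probability at most $1/e$.

Summing over epochs gives $\mathbb EB_k\le3S+(\mathbb EB_k+1)/e$, and hence $\mathbb EB_k\le6S$. ∎

**Lemma 4 (Deterministic bounds).** *On every run,*
$$B_k\le\min\Big\{\frac{T\varepsilon_k^2}{L},\ \frac{3d\log T}{\log\kappa_k}\Big\},\qquad Y_k\le13\,T^{1/4}(F_k+1)^{3/4}+\frac{2L(B_k+1)}{\varepsilon_k^2}.$$

*Proof.* The counter $Z_k$ rises by at most $1$ per round, which gives the first bound on $B_k$.

It rises only in rounds that are blocked at $k$ and not $k$-assigned. So an epoch that starts at $t_0$ and ends in an update contains such a round $t$. In that round some arm $x$ satisfies
$$\|x\|^2_{V_{k,t_0}^{-1}}>\kappa_k\tau_{k,t_0}\qquad\text{and}\qquad\|x\|^2_{V_{k,t}^{-1}}\le\tau_{k,t}.$$
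By Lemma 1(b), the nondecreasing quantity $\tau_k\det V_k$ grows by a factor of at least $\kappa_k$ during the epoch. Over the whole run it grows by a factor of at most $(1+\log T)(1+T/d)^d\le T^{3d}$. This gives the second bound on $B_k$.

Each epoch ends with $Z_k\le L/\varepsilon_k^2+1\le2L/\varepsilon_k^2$. The $i$-th $k$-assigned round has $\rho_k=(T/i)^{1/4}$. Summing Step 3 over all rounds yields
$$Y_k\le\frac{2L(B_k+1)}{\varepsilon_k^2}+8\sum_{i=1}^{F_k}\Big(\frac Ti\Big)^{1/4}+2T\Big(\frac{F_k+1}{T}\Big)^{3/4}.$$
Finally, $\sum_{i\le F}i^{-1/4}\le\frac43F^{3/4}$. ∎

For the rest of the analysis, put
$$m=\min\{S,\log T\},\qquad \varepsilon_*=\sqrt{dLm/T}\in[\varepsilon_M,\bar\varepsilon],\qquad \phi_k=\kappa_k(\varepsilon_*/\varepsilon_k)^2.$$
Note that $T\phi_k\ge1$. Also $\kappa_{k-1}\le\kappa_k^{1.1}$, so
$$\phi_{k-1}/\phi_k=\kappa_{k-1}/\kappa_k^3\le2^{-1.9}\le1/3.\tag{2}$$

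**Lemma 5 (Assigned rounds).** *If $\phi_k\le1$, then $\mathbb EF_k\le CT\phi_k^{8/9}$. If moreover $S=1$, then $\mathbb P(\mathcal A_t\in\mathcal Q_{k,t})\le CT\phi_k^{8/9}/t$ for all $t$.*

*Proof.* Let $\psi(\phi)=\phi\log(e/\phi)$, which is increasing on $(0,1]$. By (2),
$$\sum_{j\le k}2^{k-j}\psi(\phi_j)\le\psi(\phi_k)\sum_{i\ge0}(2/3)^i(1+i\log3)\le C\psi(\phi_k).\tag{3}$$
For $j\le k$, call a round *$j$-early* if it is $j$-assigned and $N_{j,t}<T\phi_j$. There are at most $T\phi_j$ such rounds. Whenever $N_{j,t}\ge T\phi_j$,
$$\tau_{j,t}\ge\tau_j^\circ:=\frac{\varepsilon_j^2}{36\kappa_jL\log(e/\phi_j)},\qquad\text{and}\qquad\frac{dm}{\tau_j^\circ}=36\,T\psi(\phi_j).\tag{4}$$

**Case 1: $S>\log T$.** Every round of $\Psi_j$ that is not $j$-early has $\|x_t\|^2_{V_{j,t}^{-1}}>\tau_j^\circ$. By Lemma 1(a) and (4),
$$|\Psi_j|\le T\phi_j+2d\log(1+T/d)/\tau_j^\circ\le CT\psi(\phi_j).$$
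Summing with (3) gives $F_k\le CT\psi(\phi_k)\le CT\phi_k^{8/9}$.

**Case 2: $S\le\log T$.** Fix a source $s$, and let $t(1)<\dots<t(T_s)$ be its rounds. Put
$$p_j(i)=\mathbb P\big(\mathcal A_{t(i)}\in\mathcal Q_{j,t(i)}\big)=\mathbb E\,\mathcal D_s(\mathcal Q_{j,t(i)}),$$
which is nonincreasing in $i$. All arguments of $t(\cdot)$ below are taken to be at most $T_s$.

*Step 1: variances decay without a logarithm.* Fix $j\le k$ and $i$. For $n\ge1$ and $t=t(i+n)$, define
$$h_n(\mathcal A)=v_{j,t}(\mathcal A)\;\mathbb 1\{v_{j,t}(\mathcal A)>\tau_{j,t}\}\;\mathbb 1\{\mathcal A\notin\mathcal Q_{j-1,t(i)}\},\qquad u_n=\mathbb E\int h_n\,d\mathcal D_s.$$
By Lemma 2(a), $h_n\in[0,1]$ is pointwise nonincreasing in $n$.

Consider the rounds $t=t(i+n')$ with $n\le n'<2n$ and $h_{n'}(\mathcal A_t)>0$. No level below $j$ requests such a round, so it is assigned to level $j$. Its arm satisfies
$$\|x_t\|^2_{V_{j,t}^{-1}}=h_{n'}(\mathcal A_t),\qquad \|x_t\|^2_{W^{-1}}\le h_n(\mathcal A_t),\qquad\text{where }W=V_{j,t(i+n)}.$$
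The inequality holds because $x_t\in X_{j,t(i+n)}(\mathcal A_t)$ and $h_n(\mathcal A_t)>0$.

Apply Lemma 1(a) to these arms alone. Samples from other rounds, including those of other sources, only enlarge $V_{j,t}$. We obtain
$$\sum_{n'=n}^{2n-1}h_{n'}(\mathcal A_{t(i+n')})\le2d\log\Big(1+\frac1d\sum_{n'=n}^{2n-1}h_n(\mathcal A_{t(i+n')})\Big).$$
Taking expectations and using Jensen's inequality gives $nu_{2n}\le2d\log(1+nu_n/d)$.

Thus $y_n=nu_n/d$ satisfies $y_1\le1$ and $y_{2n}\le4\log(1+y_n)$. Since $4\log11<10$, we have $y_n\le10$ at all powers of two. By monotonicity, $u_n\le20d/n$ for all $n$.

*Step 2: from one level to the next.* If round $t=t(i+n')$ is $j$-assigned, then at least one of the following holds:

- $\mathcal A_t\in\mathcal Q_{j-1,t(i)}$;
- the round is $j$-early;
- $h_{n'}(\mathcal A_t)>\tau_j^\circ$.

Let $c_{j,s}$ be the expected number of $j$-early rounds of source $s$. Apply Markov's inequality to the third event and average over $n\le n'<2n$. This gives
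$$p_j(i+2n)\le p_{j-1}(i)+\frac{a_{j,s}}{n},\qquad a_{j,s}:=c_{j,s}+\frac{20d}{\tau_j^\circ}\ge1.\tag{5}$$

*Step 3: summing over levels and sources.* Put $A_s=8\sum_{j\le k}2^{k-j}a_{j,s}$. We claim that $p_k(i)\le A_s/i$. Let $n_j=\lfloor2^{j-k}i/4\rfloor$. If some $n_j$ is zero, then $i\le A_s$ and the claim is trivial. Otherwise $n_j\ge2^{j-k}i/8$ and $1+\sum_j2n_j\le i$. The claim then follows by applying (5) for $j=1,\dots,k$ in turn, starting from $p_0(1)=0$.

Since $\sum_sc_{j,s}\le T\phi_j$ and $m=S$, equations (3) and (4) give $A:=\sum_sA_s\le CT\psi(\phi_k)$. For $S=1$ this proves the second assertion.

In general, use $\min\{1,A_s/i\}\le2A_s/(i+A_s)$, concavity of the logarithm, and the fact that $A\log(1+T/A)$ increases in $A$:
$$\mathbb EF_k\le\sum_s2A_s\log\Big(1+\frac{T_s}{A_s}\Big)\le2A\log\Big(1+\frac TA\Big)\le CT\phi_k\log^2(e/\phi_k)\le CT\phi_k^{8/9}.\qquad∎$$

If round $t$ passes level $k$ using the estimate $\bar\theta$, define the *overshoot*
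$$o_{k,t}=\Big(\max_{x\in X_k}|\langle x,\bar\theta-\theta^*\rangle|-\varepsilon_k\Big)_+.$$
Otherwise put $o_{k,t}=0$.

**Lemma 6 (Estimation error).** $\sum_{t=1}^T\mathbb E\,o_{k,t}\le\varepsilon_k\,\mathbb E[F_k+1]$.

*Proof.* Consider the following part of the run:

- the sets $X_1,\dots,X_k$ in every round;
- the assignments to levels at most $k$, and the arms pulled in those rounds;
- the counters, update times and pairs $(\bar V,\bar\tau)$ of these levels.

This part never uses an estimate from a level $k$ or higher. It can therefore be simulated from the contexts, reading the noise of a round only after that round is assigned to a level below $k$.

Hence, for each $P\subseteq[T]$, the event $\{\bigcup_{j<k}\Psi_j=P\}$ is determined by the contexts and the noise of the rounds in $P$. Condition on all contexts, on this event, and on that noise. The part of the run listed above is now fixed. The noise variables of the rounds in $\Psi_k$ remain independent, centered and $1$-subgaussian.

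Fix a round that passes level $k$, and let $(\bar V,\bar\tau,\bar\theta)$ be the snapshot it uses. Let $\bar N\le F_k+1$ be the value of $N_k$ when the snapshot was taken. Put $\ell=L+\log(T/\bar N)$ and $\sigma=\varepsilon_k/(6\sqrt\ell)$. Coverage means that $\|x\|_{\bar V^{-1}}\le\sigma$ on $X_k$.

We have $\bar\theta-\theta^*=\bar V^{-1/2}w-\bar V^{-1}\theta^*$, where $w=\bar V^{-1/2}\sum_u\eta_{u,x_u}x_u$ is $1$-subgaussian along every unit vector. The second term contributes at most $\sigma$ to $|\langle x,\bar\theta-\theta^*\rangle|$. For the first term, take a union bound either over the arms or over a $1/2$-net of the sphere with at most $5^d$ points:
$$\mathbb P\Big(\max_{x\in X_k}|\langle x,\bar\theta-\theta^*\rangle|>\sigma(1+z)\Big)\le\min\{2Ke^{-z^2/2},\,5^de^{-z^2/8}\}\le8^Le^{-z^2/8}.$$
Since $\varepsilon_k\ge\sigma(1+5\sqrt\ell)$, the conditional expectation of $o_{k,t}$ is at most
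$$\sigma\int_{5\sqrt\ell}^\infty8^Le^{-z^2/8}\,dz\le\sigma\,8^Le^{-25\ell/8}\le\varepsilon_ke^{-\ell}\le\frac{\varepsilon_k(F_k+1)}{T}.$$
Sum over $t$ and remove the conditioning. ∎

**Proof of Theorem 1.**

*Number of updates.* Put $\Gamma=d\log T$.

First take the levels with $\varepsilon_k\le\bar\varepsilon$, numbered $i=0,1,\dots$ in decreasing order of $\varepsilon_k$. There are at most $1+\frac12\log_2\log T$ of them. Lemma 4 gives $B_k\le\Gamma(\varepsilon_k/\bar\varepsilon)^2\le\Gamma4^{-i}$.

Next take the levels with $\varepsilon_k>\bar\varepsilon$, numbered $i=0,1,\dots$ in increasing order of $\varepsilon_k$. Here $\kappa_{k-1}=\kappa_k^{1.1}$, so $\log\kappa_k\ge1.1^i\log2$. Since $\kappa_k\le2T$, there are $O(\log(2+\log T))$ such levels. Lemma 4 gives $B_k\le5\Gamma\cdot1.1^{-i}$.

Summing shows that $B\le\sum_kB_k\le C\Gamma$ on every run. With Lemma 3,
$$\mathbb EB\le C\min\Big\{S\log(2+\log T),\ \sum_{i\ge0}\min\{S,\ 1.1^{-i}\Gamma\}\Big\}.$$
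The sum is $O(\min\{S,\Gamma\}\log(2+\Gamma/S))$. Using the first term for $S\le d$ and the second for $S>d$ gives $\mathbb EB\le C\,\mathsf U(S,d)$.

*Regret of one round.* Let $\mu_k=\max_{x\in X_k}\langle x,\theta^*\rangle$. If round $t$ passes level $k$, then
$$\mu_k-\mu_{k+1}\le2o_{k,t},\qquad \mu_k-\langle x,\theta^*\rangle\le4\varepsilon_k+2o_{k,t}\quad\text{for all }x\in X_{k+1}.$$
The first bound is trivial if a best arm of $X_k$ survives. Otherwise the empirically best arm, which survives, beats it by more than $2\varepsilon_k$ under $\bar\theta$, while each estimate errs by at most $\varepsilon_k+o_{k,t}$. The second bound follows from the same error bound and the definition of $X_{k+1}$.

Let $k$ be the smallest level at which the round is blocked or to which it is assigned, with $k=M+1$ if there is none. Then $x_t\in X_k$, and the round passes all levels below $k$. So its regret is at most $4\varepsilon_{k-1}+2\sum_jo_{j,t}$. For $k=1$ this holds because $\varepsilon_0\ge1$. By Lemma 6,
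$$\mathcal R(T)\le4T\varepsilon_M+6\sum_{k=1}^M\varepsilon_{k-1}\,\mathbb E[F_k+1+Y_k].\tag{6}$$

*Summing over levels.* Lemmas 3 and 4 give $\mathbb EB_k\le\min\{6S,5\Gamma\}\le6dm$. Hence $2L(\mathbb EB_k+1)/\varepsilon_k^2\le7T\phi_k$. Lemma 4, Lemma 5 and Jensen's inequality now give
$$\mathbb E[F_k+1+Y_k]\le CT\min\{1,\phi_k^{2/3}\},\tag{7}$$
where the case $\phi_k>1$ is trivial.

Levels with $\varepsilon_k\le\varepsilon_*$ have $\varepsilon_{k-1}=2\varepsilon_k$, so together they contribute $O(T\varepsilon_*)$ to (6). For any other level put $z_k=\varepsilon_k/\varepsilon_*>1$. Since $\varepsilon_*\le\bar\varepsilon$, we have $\kappa_k\le2z_k^{1/10}$, and so
$$\varepsilon_{k-1}\phi_k^{2/3}=\varepsilon_*\kappa_k^{5/3}z_k^{-1/3}\le4\varepsilon_*z_k^{-1/6}.$$
Consecutive $z_k$ differ by a factor of at least $2$, so these terms sum to $O(\varepsilon_*)$. Thus $\mathcal R(T)\le CT\varepsilon_*=C\sqrt{dLTm}$. ∎

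**Proof of Corollary 1.** Here $m=1$, so each $\phi_k$ is known in advance. If $\phi_k<1$, update level $k$ after the rounds $\lfloor T\phi_k^{2i/9}\rfloor$ for $i=3,2,1$. Do not update the other levels. This makes at most $3M$ updates, and the proofs of Lemmas 2, 5 and 6 and of (6) are unchanged.

Fix a level with $\phi_k<1$. Its first epoch has at most $T\phi_k^{2/3}$ rounds. The epoch following update $i$ starts at some $t_0>T\phi_k^{2i/9}$ and has at most $T\phi_k^{2(i-1)/9}$ rounds. By Lemmas 2(b) and 5, each of these rounds is blocked at $k$ with probability at most $C\phi_k^{(8-2i)/9}$.

Hence $\mathbb EY_k\le CT\phi_k^{2/3}$. So (7) holds for all levels, and the regret bound follows as before. ∎

## B. Proofs of Theorems 2 and 3

Both proofs use one family of instances. Its parameters are integers $G,H\ge1$ and $J\ge0$, and a real number $\lambda\ge4$.

**Coordinates and segments.** Index the coordinates by $0,\dots,d-1$. Put $b=\min\{L,d-1\}\ge L/2$ and $d'=\lfloor(d-1)/b\rfloor$. We require $G\le d'$ and $GH\le S$.

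From the coordinates $1,\dots,d-1$, form $G$ disjoint groups, each consisting of $D=\lfloor d'/G\rfloor$ disjoint blocks of $b$ coordinates. Then $d/8\le GDb\le d$.

Time is divided into $H$ stages. Each stage has one *segment* of $n=\lfloor T/(GH)\rfloor$ rounds for each group. Each segment has its own source, and leftover rounds reuse the last source.

**Scales.** Define
$$\omega_0=1,\qquad \omega_j=\lambda^{3^{j-1}}\ \ (j\ge1),\qquad \Delta_j=\tfrac13\sqrt{\omega_jbD/n},\qquad \beta=4\omega_J.$$
Note that $\omega_j\ge\lambda\omega_{j-1}^2$. We require
$$H\log\beta\le\tfrac19\log T.\tag{8}$$
Since $T\ge d^3$, this implies $\beta^{2H}Hd^2\le T$. In particular $n\ge T/(2GH)$, and therefore
$$\Delta_0^2\le\frac{dH}{T},\qquad GHn\sqrt b\,\Delta_0=\tfrac13\sqrt{(GDb)\,bH\,(GHn)}\ge\frac{\sqrt{dLHT}}{17}.\tag{9}$$

**Instances.** An instance is specified by *digits* $\xi_{h,i}\in[-\Delta_J,\Delta_J]$, one for each stage $h$ and each coordinate $i$ in a group. Set
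$$\theta_0^*=\tfrac12,\qquad \theta_i^*=\sum_{h=1}^H\beta^{H-h}\xi_{h,i},\qquad \theta_i^{<h}=\sum_{h'<h}\beta^{H-h'}\xi_{h',i},$$
and set the unused coordinates to zero. In a segment of stage $h$, each round draws a uniform block $I$ of the segment's group and offers the $2^b\le K$ arms
$$x_\sigma=\frac{\beta^{h-H}}{2\sqrt b}\sum_{i\in I}\sigma_i\,\big(e_i-2\theta_i^{<h}e_0\big),\qquad\sigma\in\{\pm1\}^I.$$

By (8) and (9), both $|\theta_i^*|$ and $|\theta_i^{<h}|$ are at most $2\beta^{H-1}\Delta_J\le\beta^H\Delta_0/2\le1/(2\sqrt d)$. So Assumption 1 holds. This also gives $\Delta_J\le1/4$, and hence $n\ge\omega_J$.

The mean reward of an arm is
$$\langle x_\sigma,\theta^*\rangle=\frac1{2\sqrt b}\sum_{i\in I}\sigma_i\Big(\xi_{h,i}+\sum_{h'>h}\beta^{h-h'}\xi_{h',i}\Big).\tag{10}$$
The inner sum has absolute value at most $\Delta_J/(\beta-1)\le\Delta_0/3$.

We will draw the digits independently. For a round $t$ of stage $h$, let $\sigma_t$ be the chosen sign vector. Let $i_t$ be a uniform coordinate of that round's block, drawn only for the analysis. It is independent of the digits. By (10), for each $j$,
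$$\mathbb E[\text{regret of round }t]\ge\tfrac23\sqrt b\,\Delta_j\;\mathbb P\big(\xi_{h,i_t}=-\sigma_{t,i_t}\Delta_j\big).\tag{11}$$

**Lemma 7 (Indistinguishability).** *Fix a round $t$ in a segment of stage $h$, an index $j\le J$, and an integer $n'\le n/\omega_j$ such that $t$ comes after the first $n'$ rounds of the segment. Condition on $i_t=i$ and on all digits except $\xi_{h,i}$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws under $\xi_{h,i}=0$ and $\xi_{h,i}=\pm\Delta_j$.*

*Suppose the events $E\cap\{\sigma_{t,i}=1\}$ and $E\cap\{\sigma_{t,i}=-1\}$ are determined by the learner's internal randomness, the contexts through the end of the segment, and the rewards through its $n'$-th round. Then*
$$\mathbb P_+(\sigma_{t,i}=-1)+\mathbb P_-(\sigma_{t,i}=1)\ge\mathbb P_0(E)-\tfrac14.$$

*Proof.* The contexts of stages up to $h$ do not depend on $\xi_{h,i}$. By (10), changing this digit from $0$ to $\pm\Delta_j$ shifts a mean reward in stage $h'\le h$ by $\beta^{h'-h}\Delta_j/(2\sqrt b)$ in absolute value, and only when the block contains $i$. That has probability $1/D$ in the segments of $i$'s group.

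By the chain rule, the Kullback–Leibler divergence between the laws of the listed data under $\mathbb P_0$ and $\mathbb P_\pm$ is at most
$$\frac{\Delta_j^2}{8bD}\Big(n'+\frac{2n}{\beta^2}\Big)\le\frac1{72}\Big(1+\frac18\Big)=\frac1{64}.$$
By Pinsker's inequality, each total variation distance is at most $1/8$. Apply this to the two events and add. ∎

**Proof of Theorem 2.** Take $G=1$, $J=0$ and $H=\min\{S,\lfloor(\log T)/13\rfloor\}$. Then $\beta=4$, so (8) holds. Draw each digit uniformly from $\{\pm\Delta_0\}$.

Apply Lemma 7 with $j=0$, with $E$ the sure event, and with $n'$ the number of rounds of the segment before $t$. It shows that the probability in (11) is at least $3/8$. By (9), the regret averaged over the digits is at least
$$GHn\cdot\sqrt b\,\Delta_0/4\ge\sqrt{dLHT}/68.$$
Some instance attains this average, and $H\ge c\min\{S,\log T\}$. ∎

**Proof of Theorem 3.** Choose $y_0\ge9$, depending only on $\Lambda$, such that
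$$\log4+\sqrt y\,\log\big((2000\Lambda)^2y\big)\le y/9\qquad\text{for all }y\ge y_0.$$
Let $T_\Lambda=e^{y_0}$, and set
$$G=\min\{S,d'\},\qquad H=\min\Big\{\Big\lfloor\frac SG\Big\rfloor,\Big\lfloor\frac{\log T}{y_0}\Big\rfloor\Big\},\qquad y=\frac{\log T}{H},$$
$$\lambda=(2000\Lambda)^2y,\qquad J=\lfloor\tfrac12\log_3y\rfloor.$$
Then $y\ge y_0$, $J\ge1$ and $\log\beta\le y/9$, so (8) holds. Let each digit be $0$ with probability $3/4$, and let it take each of the values $\pm\Delta_1,\dots,\pm\Delta_J$ with probability $1/(8J)$.

*Windows.* For $j\in[J]$, *window $j$* of a segment consists of the rounds whose position in the segment lies in $(n/\omega_j,\ n/\omega_{j-1}]$. There are $GHJ$ disjoint windows. Since $\lambda\ge4$ and $n\ge\omega_J$, window $j$ has at least $n/(2\omega_{j-1})$ rounds.

Let $E_W$ be the event that no update is made during window $W$. This event, and the learner's actions in $W$ when it occurs, depend on no reward from $W$ or later. So Lemma 7 applies to each $t\in W$, with $n'=\lfloor n/\omega_j\rfloor$ and $E=E_W$. Averaging over $i_t$ and the other digits,
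$$\mathbb P\big(\xi_{h,i_t}=-\sigma_{t,i_t}\Delta_j\big)\ge\frac{\mathbb P(E_W\mid\xi_{h,i_t}=0)-\frac14}{8J}\ge\frac{\mathbb P(E_W)-\frac12}{8J}.$$
By (11) and $\sqrt{\omega_j}\ge\sqrt\lambda\,\omega_{j-1}$, the expected regret in $W$ is at least
$$\frac{n\sqrt{b\lambda}\,\Delta_0}{24J}\Big(\mathbb P(E_W)-\frac12\Big)_+.$$

*Counting updates.* The windows are disjoint, so $\sum_W\mathbb P(E_W)\ge GHJ-\mathbb EB$. If $\mathbb EB\le GHJ/4$, then by (9) the average regret is at least
$$\frac{GHn\sqrt{b\lambda}\,\Delta_0}{96}\ge\frac{\sqrt{\lambda\,dLHT}}{1632}>\Lambda\sqrt{dLT\log T},$$
contrary to the hypothesis. Hence some instance has $\mathbb EB>GHJ/4$.

It remains to compare $GHJ$ with $\mathsf U(S,d_1)$, where $d_1=d/L$. Since $d'\ge d_1/4$,
$$GH\ge\frac{\min\{S,d_1\log T\}}{8y_0},\qquad y\ge\max\Big\{9,\ \frac{d_1\log T}{4\max\{d_1,S\}}\Big\}.$$
As $J\ge c\log y$, we conclude that $GHJ/4\ge c_\Lambda\,\mathsf U(S,d/L)$. ∎
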